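\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\1}{\mathbf 1}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rb}{\boldsymbol{\rho}}
\newcommand{\Rk}{R_{\mathrm{known}}}
\newcommand{\Ru}{R_{\mathrm{unknown}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Unsupervised Ensemble Regression with Correlated Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ regressors are evaluated on $n$ unlabeled samples. Dror et al.\ showed that their covariances with the unseen response can be estimated at rate $1/\sqrt n$, provided that no two of them have correlated errors and that the minimal attainable risk is known. How much correlation can be tolerated? What can be learned when that risk is unknown? We let each error be arbitrarily correlated with $d$ unspecified others, and determine the minimax sup-norm error up to absolute constants for all $m$, $n$ and $d$. When the minimal risk is known, this error is
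$\min\{1,\sqrt{\log m/n}+(m^*(d)-m)_+/m\}$, where $m^*(d)=4d+3$ for even $d$ and $4d+1$ for odd $d$. Except for two values of $m$ for each odd $d$, one linear program attains it without knowing $d$. When the minimal risk is unknown, the second term becomes $\sqrt{(d+1)/m}$. In that case, for $m\ge m^*(d)$, we also find the exact set of solutions compatible with the predictions and an exactly minimax ensemble predictor.
\end{abstract}

\section{Introduction}

An analyst receives the predictions of $m$ regressors, or experts, on $n$ samples whose responses are hidden. To evaluate or combine the experts, the analyst needs the vector $\rb$ of their covariances with the response. Theorem~1 of \citet{dror} states that $\rb$ can be estimated at rate $O_P(1/\sqrt n)$ when $m\ge3$, under two assumptions. The deviations of the experts from the optimal predictor must be pairwise uncorrelated, and the variance $g_2$ of that predictor must be known. This leaves two questions: (i) how well can $\rb$ be estimated when many unknown pairs of experts have correlated errors? and (ii) what is lost when $g_2$ is not given?

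Both questions are practical ones. Experts that share training data or an architecture tend to err together. Knowing $g_2$ amounts to knowing the best achievable mean squared error (MSE). Dror et al.\ suggested an absolute loss as a safeguard against correlated pairs, without a guarantee, and listed dependent errors as a direction for future work.

Section~\ref{sec:setup} defines a model in which each error may be strongly correlated with $d$ others and weakly correlated with the rest. Section~\ref{sec:prior} reviews earlier results. Section~\ref{sec:main} contains our theorems, and Section~\ref{sec:summary} lists what remains open. The proofs of the minimax bounds are in the supplement.

We have three findings. (i) If $m\ge4d+3$, the absolute loss estimator amplifies entrywise noise by a factor of at most $6$, however strong the correlations are. The theorem of Dror et al.\ is the case $d=0$, and our condition allows about $m^2/8$ correlated pairs. (ii) Consistent estimation is possible exactly when $m\ge m^*(d)$. With fewer experts, the unavoidable error grows linearly in the shortfall, and the same estimator still has the optimal rate. (iii) Without $g_2$, and for $m\ge m^*(d)$, the predictions confine $\rb$ to an explicit segment and to no smaller set.

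\section{Problem Setup}\label{sec:setup}

Let $Y$ be a real response with features $X$, and let $\f=(f_1,\ldots,f_m)^T$ be $m\ge3$ fixed regressors. We observe $\f(x_1),\ldots,\f(x_n)$ at i.i.d.\ copies of $X$. The mean and variance of $Y$ are known. All estimators below depend only on covariances, so we take $\E[Y]=\E[f_i]=0$. Write
\[
g(x)=\E[Y\mid X=x],\qquad g_2=\E[g^2],\qquad h_i=f_i-g,\qquad \rho_i=\E[f_iY]=\E[f_ig].
\]
We call $h_i$ the error of expert $i$. Let $C$ and $H$ be the covariance matrices of $\f$ and $\h$, and put $\sigma^2=\max_iH_{ii}$. Expanding $\E[h_ih_j]$ gives
\begin{equation}\label{eq:C}
C_{ij}=b_i+b_j+H_{ij},\qquad\text{where } b_i=\rho_i-g_2/2 .
\end{equation}
The MSE of $f_i$ exceeds that of $g$ by $H_{ii}=C_{ii}-2b_i$. Thus $\bb$ and $C$ rank the experts, while $\bb$ and $g_2$ determine $\rb$.

\paragraph{Correlated Errors.}
The errors are \emph{$(d,\zeta)$-sparse} if every row of $H$ has at most $d$ off-diagonal entries of absolute value greater than $\zeta$. These entries form the edges of a graph $G$ on the experts. The graph is unknown, and the signs and sizes of its entries are unrestricted. Dror et al.\ assume $d=\zeta=0$.

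\paragraph{Minimax Error.}
For $0\le d\le m-1$ and $0\le\zeta\le1$, let $\mathcal P(m,d,\zeta)$ consist of all models with $(d,\zeta)$-sparse errors and
\[
\var(Y)=1,\qquad \sigma^2\le1,\qquad \max_i\E[f_i^4]\le48 .
\]
For Gaussian predictions the third condition follows from the first two, as $\var(f_i)\le4$. Let $\Ru$ be the infimum of all $\Delta$ for which some estimator satisfies $\Pr(\|\hat\rb-\rb\|_\infty>\Delta)\le1/4$ throughout this class. Define $\Rk$ in the same way for estimators that are also given $g_2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. We write $x_+=\max(x,0)$ and $J=\1\1^T$.

\section{Previous Work}\label{sec:prior}

Eq.~\eqref{eq:C} and its relatives occur in several fields. We describe first the work on ensembles, and then the closest results elsewhere.

\subsection{Unsupervised Ensemble Regression}

Recovering error variances from three uncorrelated instruments goes back to \citet{grubbs}. \citet{dror} introduced the model above with diagonal $H$, and proposed the estimator that we analyze. \citet{tenzer} extended their method to sparsely correlated experts. To our knowledge, the recovery guarantee in that work limits the total number of correlated pairs to order $m$. Earlier, \citet{corrada} used $\ell_1$ minimization to recover sparse error covariances of regressors. For classifiers, dependence within groups was studied by \citet{jaffe}.

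\subsection{Compositional Data}

The same algebraic problem arises when a covariance matrix is estimated from proportions. In our notation, \citet[Proposition~2]{cao} prove that for $m\ge5$, a bound on the total number of correlated pairs identifies $H$ if and only if it is below $(m-1)/2$. This refuted earlier conditions that allowed a total of order $m^2$ pairs. One of those is due to \citet{ban}, who used an $\ell_1$ penalty and, as we recall, already suggested a quarter of each row as a sparsity level. With $d$ nonzero entries per row, the analysis of Cao et al.\ has an entrywise approximation error of order $(d+1)/m$ that does not decrease with $n$. Both they and \citet{molstad} assume $d=o(m)$.

\subsection{Recovery from Corrupted Pairs}

\citet{ma} showed that skills in crowdsourcing are identified from pairwise correlations exactly when the graph of observed pairs has no bipartite component. We use this odd cycle idea in Lemma~\ref{lem:odd}. For synchronization of planar rotations, \citet{maunu} proved exact recovery from a suitable initialization when fewer than a quarter of the measurements at each node are corrupted and the others are noiseless.

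The fraction $1/4$ therefore has precedents in noiseless problems. What we add is a stability constant that stays bounded all the way to $m=4d+3$, the exact threshold, the optimal error on both sides of it, and the analysis with $g_2$ unknown.

\section{Ensemble Regression with Correlated Errors}\label{sec:main}

Let $\hat C$ be any symmetric estimate of $C$, and let $\epsilon=\max_{i,j}|\hat C_{ij}-C_{ij}|$. Fitting $b_i+b_j$ to the off-diagonal entries by least squares is inconsistent as soon as $d\ge1$. For example, suppose the experts form uncorrelated groups of $d+1$ with identical unit variance errors. Then every coordinate has bias $d/(2(m-1))$. Following Remark~1 of \citet{dror}, we use instead
\begin{equation}\label{eq:lad}
\hat\bb\in\argmin_{\mathbf v\in\R^m}\ \sum_{i<j}|\hat C_{ij}-v_i-v_j|,
\qquad \hat\rb=\hat\bb+\frac{g_2}{2}\1 .
\end{equation}
This is a linear program. It involves neither $d$ nor $\zeta$, and $\hat\rb-\rb=\hat\bb-\bb$.

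\subsection{Stability of the Absolute Loss}

Our main upper bound is deterministic.

\begin{theorem}\label{thm:lad}
Let $m\ge3$ and let the errors be $(d,\zeta)$-sparse. If $m\ge4d+3$, every solution of \eqref{eq:lad} satisfies
\begin{equation}\label{eq:above}
\|\hat\bb-\bb\|_\infty\le6(\epsilon+\zeta).
\end{equation}
For arbitrary $d$, every solution satisfies
\begin{equation}\label{eq:all}
\|\hat\bb-\bb\|_\infty\le13(\epsilon+\zeta)+384\,\sigma^2\,\frac{(4d+3-m)_+}{m}.
\end{equation}
\end{theorem}

The proof compares two facts. About half of the coordinates, or more, must have nearly the largest error. Yet the number of coordinates with error above $t$ decays geometrically in $t$. When $m<4d+3$ this decay can stall, but only if $H$ has a large block with many negative entries. The positive semidefiniteness of $H$ then limits their size.

\begin{proof}
Put $\delta=\hat\bb-\bb$, $M=\|\delta\|_\infty$ and $k=4d+2-m$. Fix $\eta>\epsilon+\zeta$. It suffices to prove the bounds with $\eta$ in place of $\epsilon+\zeta$. Let $T_{ij}=\hat C_{ij}-b_i-b_j$. By \eqref{eq:C}, $|T_{ij}-H_{ij}|\le\epsilon$, so $|T_{ij}|<\eta$ whenever $i\ne j$ are not adjacent in $G$.

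Zero is a subgradient of the objective at $\hat\bb$. Hence there are numbers $z_{ij}=z_{ji}\in[-1,1]$, $i\neq j$, with $\sum_{j\ne i}z_{ij}=0$ for every $i$, such that
\begin{equation}\label{eq:kkt}
z_{ij}<1\ \Rightarrow\ \delta_i+\delta_j\le T_{ij},
\qquad
z_{ij}>-1\ \Rightarrow\ \delta_i+\delta_j\ge T_{ij}.
\end{equation}
If numbers in $[-1,1]$ sum to zero, then at least half of them are below $1$ and at least half are above $-1$. We use this in Steps 1 and 2. For $t>0$ define
\[
A_t=\{i:\delta_i\ge t\},\quad B_t=\{i:\delta_i\le-t\},\quad u(t)=|A_t|+|B_t|,\quad r(t)=m-u(t).
\]

\emph{Step 1: many errors are nearly maximal.}
Fix $i$. At least $(m-1)/2-d=(m-k)/4$ indices $j\neq i$ are not adjacent to $i$ and have $z_{ij}<1$. By \eqref{eq:kkt} they satisfy $\delta_j<\eta-\delta_i$. Likewise, at least $(m-k)/4$ indices satisfy $\delta_j>-\eta-\delta_i$. Apply this to an index with $|\delta_i|=M$, and then to one of the resulting indices of opposite sign. If $k<m$ and $M>2\eta$, we obtain
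\begin{equation}\label{eq:top}
|A_{M-2\eta}|\ge\frac{m-k}4,\qquad |B_{M-2\eta}|\ge\frac{m-k}4 .
\end{equation}

\emph{Step 2: an inequality between levels.}
Fix $t\ge\eta/2$ and abbreviate $A=A_t$, $B=B_t$, $u=u(t)$, $r=r(t)$. Let $\phi_i=1$ on $A$ and $\phi_i=-1$ on $B$. Let $\Omega$ be the set of ordered pairs $(i,j)$, $i\ne j$, with either $i\in A$, $j\notin B$ or $i\in B$, $j\notin A$. Add the row sums of $z$ over $A$ and subtract those over $B$. The terms between $A$ and $B$ cancel by symmetry, so $\sum_{\Omega}\phi_iz_{ij}=0$.

Call $(i,j)\in\Omega$ \emph{deficient} if $\phi_iz_{ij}<1$. Since $|\Omega|=u(m-1)-2|A||B|\ge u(m-1)-u^2/2$,
\begin{equation}\label{eq:count}
\#\{\text{deficient pairs}\}\ \ge\ \frac{u(2m-2-u)}4=du+\frac{u(r-k)}4 .
\end{equation}
At most $du$ deficient pairs are edges of $G$. For any other deficient pair, \eqref{eq:kkt} gives $\phi_i(\delta_i+\delta_j)<\eta$. As $2t\ge\eta$, this forces $j\notin A\cup B$, and then $t\le|\delta_i|<t+\eta$. Counting such pairs yields
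\begin{equation}\label{eq:level}
u(t)\,\big(r(t)-k\big)\le4\,r(t)\,\big(u(t)-u(t+\eta)\big).
\end{equation}

\emph{Step 3: the case $k<0$.}
If $u(t)>0$, then \eqref{eq:level} forces $r(t)>0$ and $u(t+\eta)\le\frac34u(t)$. The last inequality also holds when $u(t)=0$. Starting at $t=\eta/2$, we get $u(3.5\eta)\le\frac{27}{64}m<m/2$. If $M\ge5.5\eta$, then \eqref{eq:top} gives $u(3.5\eta)>m/2$, a contradiction. This proves \eqref{eq:above}, and also \eqref{eq:all} for $k<0$.

\emph{Step 4: the case $k+1>m/64$.}
The errors are always $(0,\sigma^2)$-sparse, so \eqref{eq:above} gives
$M\le6\epsilon+6\sigma^2\le6\epsilon+384\sigma^2(k+1)/m$.

\emph{Step 5: the case $1\le k+1\le m/64$.}
Put $t=M-8\eta$. We may assume $t\ge\eta$, since otherwise $M<9\eta$.

Suppose that $r(t)>2k$. As $r$ is nondecreasing, \eqref{eq:level} then gives $u(t'+\eta)\le\frac78u(t')$ for all $t'\ge t$. Hence $u(M-2\eta)\le(7/8)^6m<0.45m<(m-k)/2$, contradicting \eqref{eq:top}. So $r(t)\le2k$. Also, \eqref{eq:top} gives $|B_t|\ge7m/32$.

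Use the notation of Step 2 at this $t$, and let $N$ be the number of deficient pairs in $B\times B$. Deficient pairs in $A\times A$ are edges, so there are at most $d|A|$ of them. At most $ur$ deficient pairs have $j\notin A\cup B$. By \eqref{eq:count},
\[
N\ \ge\ d|B|-\frac{u(k+3r)}4\ \ge\ d|B|-\frac{7km}4\ \ge\ (d-8k)|B| .
\]
Each of these $N$ pairs is an edge. By \eqref{eq:kkt} it has $T_{ij}\le-2t$, and so $H_{ij}\le-(2t-\eta)<0$. At most $d|B|-N\le8k|B|$ other ordered pairs in $B\times B$ are edges. Their entries, like the diagonal ones, are at most $\sigma^2$. All remaining entries are at most $\zeta$. Therefore
\[
0\le\E\Big[\Big(\sum_{i\in B}h_i\Big)^2\Big]
\le|B|\Big[-(2t-\eta)(d-8k)+(8k+1)\sigma^2+m\zeta\Big].
\]
Now $d-8k\ge m/4-8(k+1)\ge m/8$. Thus $2t-\eta\le64\sigma^2(k+1)/m+8\zeta$, and
$M=t+8\eta\le12.5\eta+32\sigma^2(k+1)/m$.
\end{proof}

\begin{remark}
For fixed $m$ and finite fourth moments, the sample covariance has $\epsilon=O_P(1/\sqrt n)$. With $\zeta=0$, Eq.~\eqref{eq:above} thus gives the conclusion of Theorem~1 of \citet{dror} whenever $m\ge4d+3$. The excess MSE of each expert is estimated at the same rate by $\hat C_{ii}-2\hat b_i$, which does not require $g_2$.
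\end{remark}

The same argument allows some experts to have up to about $m/2$ partners, at the price of a larger constant.

\begin{proposition}\label{prop:deg}
Let $d_1\ge\cdots\ge d_m$ be the degrees of $G$. If $d_1+\cdots+d_u<u(2m-2-u)/4$ for $u=1,\ldots,m$, then $\|\hat\bb-\bb\|_\infty\le(m+1)(\epsilon+\zeta)$. The condition holds, in particular, if $m\ge5$ and $G$ has fewer than $(m-1)/2$ edges.
\end{proposition}

\begin{proof}
If $t\ge\eta/2$ and $u(t)>0$, then by \eqref{eq:count} some deficient pair is not an edge. As in Step 2, this gives $u(t+\eta)\le u(t)-1$. Hence $u(\eta/2+m\eta)=0$, which proves the bound.

If $G$ has at most $(m-2)/2$ edges, then $d_1<(2m-3)/4$ and $d_1+d_2\le m/2<m-2$. For $u\ge3$ the sum of degrees is at most $m-2$. The concave function $u(2m-2-u)/4$ exceeds $m-2$ at $u=3$ and at $u=m$, and hence between them.
\end{proof}

So the estimator \eqref{eq:lad} also covers the whole identifiable range of \citet[Proposition~2]{cao}.

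\subsection{The Minimax Error}

We next ask whether another estimator can do better. Define
\[
m^*(d)=\begin{cases}4d+3,& d\text{ even},\\ 4d+1,& d\text{ odd}.\end{cases}
\]
Parity enters because a $d$-regular graph on $2d+1$ vertices exists only for even $d$.

\begin{theorem}\label{thm:known}
For all $m\ge3$, $n\ge1$, $0\le d\le m-1$ and $0\le\zeta\le1$,
\[
\Rk\ \asymp\ \min\Big\{1,\ \sqrt{\frac{\log m}{n}}+\zeta+\frac{(m^*(d)-m)_+}{m}\Big\}.
\]
In particular, given $g_2$, consistent estimation of $\rb$ over $\mathcal P(m,d,0)$ is possible if and only if $m\ge m^*(d)$.
\end{theorem}

The upper bound uses \eqref{eq:lad} with a median-of-means estimate of $C$. The only exception is odd $d$ with $m\in\{4d+1,4d+2\}$. There, Eq.~\eqref{eq:all} has an extra term of order $1/m$, which we remove by an exhaustive search. For $m<m^*(d)$, the lower bound comes from two Gaussian models with the same predictions and the same $g_2$. In one of them half of the experts are more accurate than the rest, and in the other the order is reversed.

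\subsection{Unknown Minimal Risk}

We now drop the assumption that $g_2$ is given.

\begin{theorem}\label{thm:unknown}
In the range of Theorem~\ref{thm:known},
\[
\Ru\ \asymp\ \min\Big\{1,\ \sqrt{\frac{\log m}{n}}+\sqrt\zeta+\sqrt{\frac{d+1}{m}}\Big\}.
\]
\end{theorem}

Thus, for $\zeta=0$, the value of $g_2$ can be dispensed with in large ensembles exactly when $d=o(m)$. The upper bound here is attained by the row averages of $\hat C$.

For a particular ensemble we can describe the ambiguity exactly. Suppose that the errors are $(d,0)$-sparse, that $m\ge m^*(d)$, and that $C$ and $H$ are invertible. Put
\[
\tau=\frac1{\1^TH^{-1}\1},\qquad \w=\tau H^{-1}\1,\qquad s=\frac1{\1^TC^{-1}\1},\qquad
t_*=\frac{\w^TC\w+\tau-\var(Y)}2 .
\]
The vector $\w$ is that of the supervised Generalized Ensemble Method of \citet{perrone}. Call a model \emph{compatible} if it has $(d,0)$-sparse errors, the same law of $\f$, and the same mean and variance of $Y$. Its feature space may differ from the original one.

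\begin{theorem}\label{thm:set}
Under these assumptions:
\begin{enumerate}
\item[(i)] The pairs $(\rb,g_2)$ of compatible models are exactly
\begin{equation}\label{eq:set}
\rb=C\w-t\1,\qquad g_2=\w^TC\w+\tau-2t,\qquad\text{with } t^2\le s\tau,\ \ t\ge t_* .
\end{equation}
\item[(ii)] Let $t_0=\max(t_*,0)$. Over all measurable $\psi:\R^m\to\R$,
\[
\min_\psi\ \sup_{\text{compatible models}}\E\big[(\psi(\f)-g)^2\big]=\tau-t_0^2/s .
\]
The minimum is attained by the linear ensemble with weights $\w-t_0C^{-1}\1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lad} and Lemma~\ref{lem:odd} in the supplement, with $\epsilon=\zeta=0$, all compatible models have the same $\bb$. Hence they have the same $H$.

(i) In such a model let $U=\w^T\h$, so that $g=\w^T\f-U$. We have $\E[U\h]=H\w=\tau\1$ and $\E[U^2]=\tau$. Hence $\E[U\f]=t\1$ with $t=\tau+\E[Ug]$, which gives both formulas in \eqref{eq:set}. The variable $V=\1^TC^{-1}\f$ has $\E[V^2]=1/s$ and $\E[UV]=t/s$. The Cauchy--Schwarz inequality gives $t^2\le s\tau$. The inequality $g_2\le\var(Y)$ is equivalent to $t\ge t_*$.

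Conversely, let $t$ satisfy both constraints. Add an independent standard normal feature $Z$, and set
\[
U'=tV+\sqrt{\tau-t^2/s}\;Z,\qquad g'=\w^T\f-U' .
\]
Then $\E[U'\f]=t\1$ and $\E[U'^2]=\tau$, so $g'$ has the moments in \eqref{eq:set}. The new errors are $\f-g'\1=(\f-(\w^T\f)\1)+U'\1$. The first term equals $\h-U\1$ and has covariance $H-\tau J$. It is uncorrelated with $U'$, because $\E[U'\f]=t\1$ and $\w^T\1=1$. So the new errors have covariance $H$. Adding independent centered noise of variance $\var(Y)-\E[g'^2]\ge0$ to $g'$ gives a compatible response.

(ii) In a model with parameter $t$, the stated ensemble has
\[
\E[(\psi(\f)-g)^2]=\E[(U-t_0V)^2]=\tau-(2t_0t-t_0^2)/s\le\tau-t_0^2/s,
\]
since either $t_0=0$ or $t\ge t_0>0$. The value $t_0$ itself satisfies both constraints in \eqref{eq:set}: if it is positive, it is at most the parameter of the true model. In the model constructed above for $t=t_0$, the conditional variance of $g'$ given $\f$ is $\tau-t_0^2/s$. No function of $\f$ has a smaller error there.
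\end{proof}

\begin{remark}
Dror et al.\ note that their linear equations can be solved for every $g_2\in[0,\var(Y)]$. By Theorem~\ref{thm:set}, the values that come from an actual regression model form an interval of length at most $4\sqrt{s\tau}$, where $\tau\le\1^TH\1/m^2\le\sigma^2(d+1)/m$. Its endpoints and the weights in (ii) are locally Lipschitz in $(C,H)$. For a fixed model with finite fourth moments, they are therefore estimated at rate $O_P(1/\sqrt n)$ by substituting $\hat C$ and $\hat H=\hat C-\hat\bb\1^T-\1\hat\bb^T$. Here $\hat\bb$ comes from \eqref{eq:lad}, or from Lemma~\ref{lem:odd} in the two exceptional cases.
\end{remark}

\section{Summary and Discussion}\label{sec:summary}

The conclusion of the theorem of Dror et al.\ holds even when each expert is correlated with about a quarter of the ensemble. We located the threshold exactly and determined the minimax error on both sides of it, with and without knowledge of $g_2$.

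Several questions remain. Our constants are not optimized. For odd $d$ and $m\in\{4d+1,4d+2\}$, we have not given an efficient estimator that removes the extra $1/m$ term. The predictor of Theorem~\ref{thm:set} is exactly minimax when the law of $\f$ is known, and we have not determined how many samples are needed to approach its risk as $m$ grows. Finally, that theorem leaves only one scalar unidentified, which suggests that a few labels could be very effective.

\begin{thebibliography}{99}

\bibitem[Ban et~al.(2015)]{ban}
Y.~Ban, L.~An and H.~Jiang. Investigating microbial co-occurrence patterns based on metagenomic compositional data. \emph{Bioinformatics}, 31, 2015.

\bibitem[Cao et~al.(2019)]{cao}
Y.~Cao, W.~Lin and H.~Li. Large covariance estimation for compositional data via composition-adjusted thresholding. \emph{J. Amer. Statist. Assoc.}, 114, 2019. arXiv:1601.04397.

\bibitem[Corrada-Emmanuel and Schultz(2008)]{corrada}
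A.~Corrada-Emmanuel and H.~Schultz. Geometric precision errors in low-level computer vision tasks. \emph{ICML}, 168--175, 2008.

\bibitem[Dror et~al.(2017)]{dror}
O.~Dror, B.~Nadler, E.~Bilal and Y.~Kluger. Unsupervised ensemble regression. arXiv:1703.02965, 2017.

\bibitem[Grubbs(1948)]{grubbs}
F.~E. Grubbs. On estimating precision of measuring instruments and product variability. \emph{J. Amer. Statist. Assoc.}, 43, 1948.

\bibitem[Jaffe et~al.(2016)]{jaffe}
A.~Jaffe, E.~Fetaya, B.~Nadler, T.~Jiang and Y.~Kluger. Unsupervised ensemble learning with dependent classifiers. \emph{AISTATS}, 2016.

\bibitem[Lugosi and Mendelson(2019)]{lugosi}
G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 19, 2019.

\bibitem[Ma et~al.(2020)]{ma}
Y.~Ma, A.~Olshevsky, C.~Szepesv\'ari and V.~Saligrama. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. \emph{JMLR}, 21(133):1--36, 2020.

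\bibitem[Maunu and Lerman(2020)]{maunu}
T.~Maunu and G.~Lerman. Depth descent synchronization in $\mathrm{SO}(D)$. arXiv:2002.05299, 2020.

\bibitem[Molstad et~al.(2022)]{molstad}
A.~J. Molstad, K.~O. Ekvall and P.~M. Suder. Direct covariance matrix estimation with compositional data. arXiv:2212.09833, 2022.

\bibitem[Perrone and Cooper(1992)]{perrone}
M.~P. Perrone and L.~N. Cooper. When networks disagree: ensemble methods for hybrid neural networks. Technical report, Brown University, 1992.

\bibitem[Tenzer et~al.(2022)]{tenzer}
Y.~Tenzer, O.~Dror, B.~Nadler, E.~Bilal and Y.~Kluger. Crowdsourcing regression: a spectral approach. \emph{AISTATS}, PMLR 151:5225--5242, 2022.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\newpage
\appendix
\centerline{\Large\bf Supplementary Material}

\section{Proofs}

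\subsection{Upper Bounds}

\begin{lemma}\label{lem:odd}
Let $d$ be odd, let $m\ge4d+1$, and let the errors be $(d,\zeta)$-sparse. Let $(\tilde\bb,G')$ minimize $\max_{i<j,\ ij\notin G'}|\hat C_{ij}-\tilde b_i-\tilde b_j|$ over all vectors and all graphs of maximum degree at most $d$. Then $\|\tilde\bb-\bb\|_\infty\le5(\epsilon+\zeta)$.
\end{lemma}

\begin{proof}
The pair $(\bb,G)$ shows that the minimum is at most $\epsilon+\zeta$. Let $\delta=\tilde\bb-\bb$ and let $\Gamma$ be the complement of $G\cup G'$. On each edge of $\Gamma$ we have $|\delta_i+\delta_j|\le2(\epsilon+\zeta)$. All degrees in $\Gamma$ are at least $m-1-2d\ge(m-1)/2$, so any two nonadjacent vertices have a common neighbor.

If $\Gamma$ were bipartite, it would have an independent set of $2d+1$ vertices. All $d(2d+1)$ pairs in that set would lie in $G\cup G'$. Each of $G$ and $G'$ contains at most $\lfloor d(2d+1)/2\rfloor$ of them. This is impossible, as $d(2d+1)$ is odd.

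Hence, for every $i$, some edge of $\Gamma$ has both ends at the same distance from $i$, and that distance is $1$ or $2$. This gives a closed walk through $i$ of length $3$ or $5$. The alternating sum of $\delta_j+\delta_l$ over its edges $jl$ equals $2\delta_i$, and the bound follows.
\end{proof}

The next lemma is the standard median-of-means bound; see \citet{lugosi}.

\begin{lemma}\label{lem:mom}
Let $L=\lceil8\log(4m^2)\rceil$ and $n\ge2L$. If $\max_i\E[f_i^4]\le48$, there is a symmetric estimate $\hat C$ with $\epsilon\lesssim\sqrt{\log m/n}$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
For independent samples $x,x'$, the variable $\frac12(f_i(x)-f_i(x'))(f_j(x)-f_j(x'))$ has mean $C_{ij}$ and second moment at most $192$. Form $L$ disjoint blocks of $v=\lfloor n/(2L)\rfloor\ge n/(4L)$ disjoint pairs, and let $\hat C_{ij}$ be the median of the block averages. By Chebyshev's inequality, a block average is off by more than $2\sqrt{192/v}$ with probability at most $1/4$. By Hoeffding's inequality, the median is off by more than this with probability at most $e^{-L/8}\le1/(4m^2)$. A union bound completes the proof.
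\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:known} and~\ref{thm:unknown}]
Since $|\rho_i|\le2$, the zero estimator has error at most $2$. This gives the constant term in both minima. It also covers $n<2L$, where $\log m/n$ is bounded below. Otherwise take $\hat C$ from Lemma~\ref{lem:mom}.

Suppose that $g_2$ is known. If $m\ge4d+3$, use \eqref{eq:above}. If $m<m^*(d)$, use \eqref{eq:all} and $4d+3-m\le3(m^*(d)-m)$. In the remaining cases $d$ is odd and $m\ge4d+1$, so Lemma~\ref{lem:odd} applies.

If $g_2$ is unknown, let $\hat\rb=\hat C\1/m$. With $\bar h=\frac1m\sum_jh_j$, we have $(C\1/m)_i-\rho_i=\E[f_i\bar h]$. Also $\E[f_i^2]\le4$ and $\E[\bar h^2]\le(d+1)/m+\zeta$. Therefore $\|\hat\rb-\rb\|_\infty\le\epsilon+2\sqrt{(d+1)/m+\zeta}$.
\end{proof}

\subsection{Lower Bounds}

It suffices to bound the minimax error below by a constant times each of the three terms, truncated at $1$. We use the following observation twice. If two models give the estimator identically distributed inputs, and their vectors $\rb$ are at distance $\Delta$, then the minimax error is at least $\Delta/2$. All models below are Gaussian, so the fourth moment condition needs no separate check.

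\begin{lemma}\label{lem:two}
Let $0\le\beta\le1$. Suppose that for each $p\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ there is a positive semidefinite $p\times p$ matrix $K$ with diagonal entries $1-\beta$, such that $K$ and $K+\beta J$ are both $(d,\zeta)$-sparse. Then $\Rk\ge\beta/4$.
\end{lemma}

\begin{proof}
Split the experts into sets $A$ and $B$ of these two sizes, with matrices $K_A$ and $K_B$. Let $X=(W,\xi,\mathbf e)$ have independent centered Gaussian parts, with $\var(W)=1-\beta/4$, $\var(\xi)=\beta/4$ and $\mathrm{Cov}(\mathbf e)=K_A\oplus K_B$. Set
\[
f_i=W+\xi+e_i\quad(i\in A),\qquad f_i=W-\xi+e_i\quad(i\in B).
\]
If $Y=W-\xi$, then $H=(K_A+\beta J)\oplus K_B$, and $\rho_i$ equals $1-\beta/2$ on $A$ and $1$ on $B$. If $Y=W+\xi$, the roles of $A$ and $B$ are exchanged. Both models lie in $\mathcal P(m,d,\zeta)$. They have the same predictions, and $g_2=1$ in both.
\end{proof}

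\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:known}]
\emph{The term $\zeta$.} Apply Lemma~\ref{lem:two} with $\beta=\zeta$ and $K=(1-\zeta)I$.

\emph{The term $(m^*(d)-m)_+/m$.} Suppose first that $m\le4d$. Let $q=\lceil m/4\rceil$, $\ell=d+1-q$ and $\beta=\ell/d$. Then $1\le\ell\le d$. Divide the $p\le2q$ indices into two parts of size at most $q$. Divide each part into groups of size at most $\ell$, using at most $\lceil q/\ell\rceil\le(q+\ell-1)/\ell=1/\beta$ groups. Define
\[
K_{ij}=\mathbb I\{i,j\text{ in the same group}\}-\beta\,\mathbb I\{i,j\text{ in the same part}\}.
\]
If a vector has group sums $S_a$ within one part, that part contributes $\sum_aS_a^2-\beta(\sum_aS_a)^2$ to the quadratic form of $K$. This is nonnegative by the Cauchy--Schwarz inequality, so $K$ is positive semidefinite. Each row of $K$ has at most $q-1\le d$ nonzero off-diagonal entries. Each row of $K+\beta J$ has at most $(\ell-1)+q=d$. Lemma~\ref{lem:two} applies, and
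\[
\beta\ge\frac{4d+1-m}{4m}\ge\frac{m^*(d)-m}{12m}.
\]

The only other case with $m<m^*(d)$ is even $d\ge2$ with $m\in\{4d+1,4d+2\}$. Place $2d+1$ vertices on a circle and join each to its $d/2$ nearest neighbors on either side. This graph and its complement are both $d$-regular. Let $Q$ be its adjacency matrix, and put $\beta=1/(d+1)$ and $K=\beta(dI-Q)$. The matrix $K$ is a multiple of a graph Laplacian, and so is positive semidefinite. Both $K$ and $K+\beta J$ have $d$ nonzero off-diagonal entries per row. Apply Lemma~\ref{lem:two}, taking a principal submatrix when $p=2d$. Here $\beta\ge2/m\ge(m^*(d)-m)/m$.

\emph{The sampling term.} Let $\theta^2=\frac18\min\{1,\log m/n\}$. Let $X=(g,e_1,\ldots,e_m)$ be standard normal and let $Y=g$. In model $0$ set $h_j=e_j$ for all $j$. Model $i$, for $1\le i\le m$, differs only in that $h_i=\theta g+\sqrt{1-\theta^2}\,e_i$. All $m+1$ models have $H=I$ and $g_2=1$. Their vectors $\rb$ are at pairwise sup-norm distance $\theta$.

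The Kullback--Leibler divergence of the law of $(g,\h)$ in model $i$ from that in model $0$ is $-\frac12\log(1-\theta^2)\le\theta^2$. The predictions are a fixed function of $(g,\h)$. So the mutual information between a uniformly chosen model and the data is at most $n\theta^2$. By Fano's inequality \citep[Chapter~2]{tsybakov}, any rule for identifying the model errs with average probability at least
\[
1-\frac{n\theta^2+\log2}{\log(m+1)}\ \ge\ 1-\frac18-\frac12\ >\ \frac14 .
\]
An estimate with error below $\theta/2$ identifies the model. Hence $\Rk\ge\theta/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:unknown}]
The sampling term follows from $\Ru\ge\Rk$. For the other two terms, divide the experts into $N=\lceil m/(d+1)\rceil$ groups of size at most $d+1$, and let $c(i)$ be the group of expert $i$. Let $Z_0,\ldots,Z_N$ be independent standard normal features, and let $\bar Z$ be the average of $Z_1,\ldots,Z_N$. With $\kappa=\sqrt{\max\{1/N,\zeta\}}\le1$, set
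\[
f_i=\tfrac12\big(Z_0+Z_{c(i)}-\bar Z\big),\qquad g_\pm=\tfrac12(1\pm\kappa)Z_0 .
\]
Since $\var(g_\pm)\le1$, adding independent Gaussian noise gives responses of variance $1$. In both models
\[
H_{ij}=\tfrac14\big(\mathbb I\{c(i)=c(j)\}-1/N+\kappa^2\big).
\]
This lies in $[0,\zeta]$ for experts in different groups and is at most $1/2$ on the diagonal. So both models belong to $\mathcal P(m,d,\zeta)$. They have the same predictions, and $\rho_i=(1\pm\kappa)/4$. Thus $\Ru\ge\kappa/4$. Since $1/N\ge(d+1)/(2m)$, the proof is complete.
\end{proof}

\end{document}
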